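\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ex}{{\rm e}}
\newcommand{\im}{{\rm i}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bfx}{{\bf x}}
\newcommand{\bfy}{{\bf y}}
\newcommand{\bfs}{{\bf s}}
\newcommand{\bft}{{\bf t}}
\newcommand{\vep}{\varepsilon}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\allowdisplaybreaks

\begin{document}
\title[Distance covariance from few measurements]{Distance covariance for stochastic processes from few measurements per path}
\author{Claude}
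\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many measurements are needed to test the independence of two stochastic processes at the rate attainable from $n$ completely observed pairs of paths. Dependence is quantified by the Poisson distance covariance of Matsui, Mikosch and Samorodnitsky. Without any regularity, the order is $\log^2 n$ measurements per path if the times are chosen in advance, and $\log n$ if they are chosen sequentially. We find the exact order for every modulus of continuity in probability. A bounded number per path, on average, suffices if and only if a Dini-type integral converges. The same measurements recover the sample distance covariance of the complete paths up to the order of its sampling error.
\end{abstract}
\keywords{Distance covariance, stochastic process, test of independence, sparse functional data, sequential design, minimax rate}
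\subjclass{Primary 62G10; Secondary 62K05 62L05 62M99 62R10}
\maketitle

\section{Distance covariance and the cost of measuring processes on $[0,1]$}\label{sec:1}
Let $Z=(X,Y)$ be a pair of real-valued processes on $[0,1]$ with law $P$, whose paths are c\`adl\`ag and continuous at $1$. For $\bfx\in[0,1]^k$ put $X(\bfx)=(X(x_1),\ldots,X(x_k))$, and let $\varphi_X(\bfx;\cdot)$, $\varphi_Y(\bfx;\cdot)$, $\varphi_{X,Y}(\bfx;\cdot,\cdot)$ be the characteristic functions of $X(\bfx)$, of $Y(\bfx)$ and of the pair. We fix a positive probability density $g$ on $\R$ with finite second moment. Matsui, Mikosch and Samorodnitsky \cite{MMS} took for $\bfx$ the points of a unit rate Poisson process and obtained the {\em distance covariance}
\begin{multline}\label{eq:T}
T=T(X,Y)=\sum_{k=1}^\infty\frac{\ex^{-1}}{k!}\int_{[0,1]^k}\int_{\R^{2k}}
\big|\varphi_{X,Y}(\bfx;\bfs,\bft)-\varphi_X(\bfx;\bfs)\varphi_Y(\bfx;\bft)\big|^2\\
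\times\prod_{r=1}^kg(s_r)g(t_r)\,d\bfs\,d\bft\,d\bfx\,.
\end{multline}
It vanishes exactly when $X$ and $Y$ are independent. Given iid copies $Z_1,Z_2,\ldots$ of $Z$, the {\em sample distance covariance} $T_n$ is the value of \eqref{eq:T} at the empirical law of $Z_1,\ldots,Z_n$. It detects all alternatives with $T\ge C/n$, and no test based on $n$ paths achieves a smaller order; see Lemmas~\ref{lem:rep} and~\ref{lem:const}. Here and below, $c$ and $C$ are positive constants that depend on $g$ only and may change from line to line.

The Poisson process in \eqref{eq:T} has one point on average, and yet $T_n$ involves the complete paths, which are never available. We ask how much of the paths one really has to see.

A {\em measurement} is the reading of one value $Z_a(x)$. In a {\em sequential design}, the next pair $(a,x)$, or the decision to stop, is a measurable function of the earlier readings and of a randomization independent of the paths. In a {\em fixed design} it is a function of the randomization alone. A {\em modulus} is a nondecreasing function $w:(0,1]\to[0,1]$ such that $w(h)/h$ is nonincreasing. Let $\cP_w$ be the class of laws with
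\[
\E\big[1\wedge|Z(x)-Z(y)|^2\big]\le w(|x-y|)\,,\qquad x\ne y\,,
\]
where $|\cdot|$ is the maximum norm. No moments are assumed, and $w\equiv1$ imposes no condition at all. The {\em cost} of a design is the supremum over $\cP_w$ of the expected number of measurements.

An {\em $\vep$-test} rejects with probability at most $1/4$ if $P\in\cP_w$ and $T=0$, and with probability at least $3/4$ if $P\in\cP_w$ and $T\ge\vep$. Let $B_1(\vep,w)$ be the infimum of the costs of $\vep$-tests with a sequential design, and $B_2(\vep,w)$ the infimum for fixed designs. The number of paths is not restricted. For real $n\ge1$ put
\[
\Gamma_1(n)=1+\sum_{1\le j\le\log_2n}w(2^{-j})\,,\qquad
\Gamma_2(n)=1+\sum_{1\le j\le\log_2n}j\,w(2^{-j})\,.
\]

\begin{theorem}\label{thm:main}
There are constants $c,C,\vep_0>0$, depending only on $g$, such that for every modulus $w$ and every $\vep\in(0,\vep_0]$,
\[
c\,\frac{\Gamma_d(1/\vep)}{\vep}\le B_d(\vep,w)\le C\,\frac{\Gamma_d(1/\vep)}{\vep}\,,\qquad d=1,2\,.
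\]
The upper bounds are attained with at most $C/\vep$ paths.
\end{theorem}

Thus $\Gamma_d(n)$ measurements per path, on average, are necessary and sufficient for the detection rate of $n$ complete paths. The upper bounds come from a stronger fact: these measurements suffice to recover $T_n$ itself.

\begin{theorem}\label{thm:est}
For every modulus $w$ and all integers $n\ge2$, $l\ge1$, there is a randomized statistic $\widehat T_{n,l}$ of $Z_1,\ldots,Z_n$ such that $\E[\widehat T_{n,l}\mid Z_1,\ldots,Z_n]=T_n$ for every $P$, and
\[
\E\big(\widehat T_{n,l}-T_n\big)^2\le\frac Cl\Big(\frac Tn+\frac1{n^2}\Big)\,,\qquad P\in\cP_w\,.
\]
It can be computed from a fixed design of cost at most $C\,l\,n\,\Gamma_2(n)$, and from a sequential design of cost at most $C\,l\,n\,\Gamma_1(n)$.
\end{theorem}

Comparing the sums $\Gamma_d$ with integrals, we get an integral test.

\begin{corollary}\label{cor:dini}
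There exist $O(1/n)$-tests which use $n$ paths and have cost $O(n)$ if and only if
\[
\int_0^1\frac{w(h)}h\,dh<\infty\ \ \mbox{(sequential designs)},\qquad
\int_0^1\frac{w(h)}h\,\log\frac1h\,dh<\infty\ \ \mbox{(fixed designs)}.
\]
\end{corollary}

\begin{example}
1. For $w\equiv1$ the number of measurements per path has order $\log^2n$ for fixed designs and $\log n$ for sequential ones.\\
2. For $w(h)=1\wedge Kh^\gamma$ it is bounded, however small $\gamma\in(0,1]$ is. This covers fractional Brownian motions with any Hurst parameter, and all L\'evy processes.\\
3. If $w(h)\asymp(\log(\ex/h))^{-a}$ with $1<a\le2$, it is bounded for sequential designs only. Fixed designs need the order $(\log n)^{2-a}$ for $a<2$, and $\log\log n$ for $a=2$.
\end{example}

Distance covariance for vectors is due to Sz\'ekely, Rizzo and Bakirov \cite{SRB}, and Lyons \cite{Ly} extended it to metric spaces. The paper \cite{MMS} proves consistency of $T_n$ and leaves incompletely observed paths aside. Dehling et al.\ \cite{DMMST} treat discretization for a distance covariance $T_\beta$ built from the $\beta$th power of the $L^2$-distance. If the increments have variance $O(h^\gamma)$, they preserve the null limit by using $p\gg n^{2/(\gamma(\beta\wedge1))}$ grid points per path. For Brownian motion this means at least $p\gg n^2$. In \cite{MMRT} the grid is replaced by a growing set of random locations common to all paths. Section~\ref{sec:4} shows that, already for H\"older classes, common locations cannot achieve the cost in Theorem~\ref{thm:main}, and that the theorem fails for $T_\beta$. The Poisson construction therefore matters.

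In functional data analysis, a bounded number of measurements per path is associated with nonparametric rates; see \cite{CY,PS} for the mean function. The distance-based test for sparse data in \cite{ZW} is confined to one-dimensional marginals. These papers take the times to be common to all paths or independent across paths. Our designs lie in between. A given value of $T$ may come from weak dependence at most times or from strong dependence at rare times. So, for every $j$, we draw $2^j$ point configurations and read each of them on roughly $2^{-j}n$ paths.

This allocation is Levin's work investment strategy from property testing \cite[Section~8.2.4]{Go}. Telescoping sums and coarse-grid control variates come from multilevel Monte Carlo \cite{He,Gi}. Data-dependent inner sample sizes are used for nested expectations in \cite{GH,Cu}. The related trade-off between power and the number of random Fourier features is studied in \cite{CK}. Our lower bounds use the mixture method \cite{IS} for a population of mostly fair coins, a model in which \cite{JHR,LV} studied the gain from adaptivity for other questions. The new ingredients are an estimator which combines these devices without losing any logarithm, and a way of charging measurements to time scales which shows that the costs of different scales add up.

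The remainder is arranged as follows. In Section~\ref{sec:2} we construct $\widehat T_{n,l}$, prove the upper bounds and obtain confidence intervals for the distance correlation. Section~\ref{sec:3} proves the lower bounds. Section~\ref{sec:4} makes the comparison with the customary designs and with $T_\beta$.

\section{Sample distance covariance from few measurements}\label{sec:2}
\subsection{Representations}
Let $\nu$ be the probability measure on the disjoint union of the cubes $[0,1]^k$, $k\ge1$, which has density $k^2\ex^{-1}/(2\,k!)$ on $[0,1]^k$. Then $\int k\,d\nu=5/2$. For $\bfx\in[0,1]^k$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and the real part of the inner product in $L^2(\R^{2k},g^{\otimes2k})$. Put $c_g=4\vee\int s^2g(s)\,ds$ and $\kappa=(16c_g)^{-1/2}$.

A {\em draw} is a pair $(a,a')$ of independent uniform indices from $\{1,\ldots,n\}$. Its {\em feature} at $\bfx$ is the function
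\[
A(\bfx)(\bfs,\bft)=\frac\kappa k\,\ex^{\im\bfs\cdot X_a(\bfx)}\big(\ex^{\im\bft\cdot Y_a(\bfx)}-\ex^{\im\bft\cdot Y_{a'}(\bfx)}\big)\,.
\]
It requires $2k$ measurements, and $\|A(\bfx)\|\le1$. Given the paths, its mean $b(\bfx)$ is $\kappa/k$ times the empirical version of $\varphi_{X,Y}-\varphi_X\varphi_Y$.

Let $\bfx,\bfy\in[0,1]^k$ and $\Delta_{a,r}=1\wedge|Z_a(x_r)-Z_a(y_r)|$. We change one factor of modulus one at a time and use $\int|\ex^{\im su}-1|^2g(s)\,ds\le c_g(1\wedge u^2)$. This gives
\[
\|A(\bfx)-A(\bfy)\|\le\frac1k\sum_{r=1}^k\frac{3\Delta_{a,r}+\Delta_{a',r}}4\,,
\]
and Jensen's inequality bounds the square of the right-hand side.

Next, $\sqrt T$ is the $L^2$-norm of $\varphi_{X,Y}-\varphi_X\varphi_Y$ for a measure of mass less than one. Pointwise, the empirical version of this function deviates from it by at most the sum of the errors of three empirical characteristic functions. Each error has fourth moment at most $C/n^2$. Hence $\E(\sqrt{T_n}-\sqrt T)^4\le C/n^2$. We collect these facts.

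\begin{lemma}\label{lem:rep}
We have $\theta:=\int\|b\|^2d\nu=\kappa^2T_n/2$ and
\[
\E\big[\|A(\bfx)-A(\bfy)\|^2\mid Z_1,\ldots,Z_n\big]\le V(\bfx,\bfy):=\frac1n\sum_{a=1}^n\frac1k\sum_{r=1}^k\Delta_{a,r}^2\,.
\]
Moreover, $\E T_n\le2T+C/n$ and $\E(T_n-T)^2\le C(T/n+n^{-2})$.
\end{lemma}

\subsection{Replicates and votes}
Let $J=\lfloor\log_2n\rfloor$. For the {\em levels} $j=0,\ldots,J$ put
\[
m_j=2^{J-j}\,,\qquad\sigma_j^2=1/m_j=2^j\sigma_0^2\,,
\]
so that $\sigma_0^2\le2/n$. For $j\ge1$ let $\bar j$ be the largest of the numbers $1,2,4,\ldots$ not exceeding $j$. Let $\pi_j\bfx$ arise by rounding each coordinate of $\bfx$ down to a multiple of $\delta_j=2^{-\lfloor\bar j/8\rfloor}$. Put
\[
u_0=1\,,\qquad u_j=w(\delta_j)\vee(j+1)^{-3}\,,\quad j\ge1\,.
\]
This sequence is nonincreasing. Since $\delta_j\le2^{-\lfloor j/16\rfloor}$,
\begin{equation}\label{eq:u}
\sum_{j=0}^Ju_j\le C\,\Gamma_1(n)\,,\qquad\sum_{j=0}^J(j+1)u_j\le C\,\Gamma_2(n)\,.
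\end{equation}

For each power of two $p\le J$ we take a {\em pool} of $\lceil m_02^{-p/4}\rceil$ independent draws and measure their paths at all multiples of $\delta_p$ in $[0,1]$. All pools together need at most $C\sum_pm_02^{-p/8}\le Cn$ measurements. Let $\bar A_j$ be the average feature in the pool with $p=\bar j$. Then $\bar A_j(\pi_j\bfx)$ is known for every $\bfx$. Define
\[
e_0=0\,,\qquad e_j(\bfx)=\bar A_j(\pi_j\bfx)-b(\pi_j\bfx)\,,\qquad b_j(\bfx)=b(\bfx)+e_j(\bfx)\,.
\]
We often omit the argument $\bfx$. Note that $b_j=b_{j+1}$ unless $j+1$ is a power of two. An average of $m$ iid centered vectors of norm at most $2$ in a Hilbert space has fourth moment at most $48/m^2$. Therefore, given the paths,
\begin{equation}\label{eq:e}
\E\|e_j\|^4\le C\,2^{j/2}\sigma_0^4\,,\qquad\P(\|e_j\|>\sigma_j/2)\le C\,2^{-3j/2}\,.
\end{equation}

A {\em replicate} of level $0$ at $\bfx$ is the average feature of $m_0$ new draws. A replicate of level $j\ge1$ is
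\[
U_j=\bar A_j(\pi_j\bfx)+\frac1{u_jm_j}\sum_{r=1}^{m_j}\xi_r\big(A_r(\bfx)-A_r(\pi_j\bfx)\big)\,,
\]
where the $A_r$ are the features of new draws and the $\xi_r$ are new iid Bernoulli variables with mean $u_j$. Only the terms with $\xi_r=1$ are measured. Thus a replicate of level $j\ge0$ needs at most $4k\,u_jm_j$ measurements on average, and its norm is at most $3(J+1)^3$.

Write $\P_*$ and $\E_*$ for probability and expectation given the paths, the pools and $\bfx$. Under $\P_*$ different replicates are independent, and $\E_*U_j=b_j$. Call $\bfx$ {\em good} if $V(\bfx,\pi_j\bfx)\le2u_j$ for $1\le j\le J$. This property does not involve the pools. By Lemma~\ref{lem:rep},
\begin{equation}\label{eq:var}
\E_*\|U_j-b_j\|^2\le2\sigma_j^2\,,\qquad0\le j\le J\,,\quad\bfx\mbox{ good}\,.
\end{equation}
If $P\in\cP_w$, then $V(\bfx,\pi_j\bfx)$ is an average of $n$ iid variables in $[0,1]$ with mean at most $u_j$. Hoeffding's inequality gives, for each $\bfx$,
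\begin{equation}\label{eq:bad}
\P(\bfx\mbox{ is not good})\le J\exp\big(-2n(J+1)^{-6}\big)\le C\,n^{-3}\,.
\end{equation}

A {\em vote} of level $j\ge1$ at $\bfx$ inspects up to $j$ replicates of that level, one after another. A replicate is {\em large} if its norm exceeds $20\sigma_j$. The vote stops and {\em fails} as soon as, for some $s\le j$, fewer than $s/2$ of the first $s$ replicates are large. Otherwise it {\em succeeds}. Let $p_j$ be the $\P_*$-probability of success, and $p_0=1$.

Let $\bfx$ be good. If $\|b_j\|\le\sigma_j$, a replicate is large with probability at most $2/19^2<1/64$, by \eqref{eq:var}. The vote then survives $s$ steps with probability at most $2^s64^{-s/2}=4^{-s}$. If $\|b_j\|\ge40\sigma_j$, a replicate is not large with probability $q\le8\sigma_j^2/\|b_j\|^2\le1/200$. Failure at step $s$ needs at least $(s+1)/2$ such replicates, so $1-p_j\le\sum_{s\ge1}2^sq^{(s+1)/2}\le3q$. We have proved:

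\begin{lemma}\label{lem:vote}
Let $\bfx$ be good and $1\le j\le J$.
\begin{enumerate}
\item If $\|b_j\|\le\sigma_j$, then $p_j\le4^{-j}$, and the vote uses at most $2$ replicates on average.
\item If $\|b_j\|\ge40\sigma_j$, then $p_j\ge1/2$.
\item In all cases, $(1-p_j)\|b_j\|^2\le1600\,\sigma_j^2$.
\end{enumerate}
\end{lemma}

\subsection{The estimator}
Draw $\bfx$ from $\nu$ and hold independent votes of levels $1,\ldots,J$ at $\bfx$. Let $M$ be the highest successful level, with $M=0$ if there is none. Let $\chi_j=1$ if $j+1\le J$ and $j+1$ is a power of two, and $\chi_j=0$ otherwise. Define
\[
D_j=\one_{\{M=j\}}\langle U_j,U_j'\rangle+\chi_j\,\one_{\{M>j\}}\,\langle\bar U_j-\bar U_{j+1},\,U_j+U_{j+1}\rangle\,.
\]
Here $U_j,U_j',U_{j+1}$ are new replicates of the indicated levels, and each of $\bar U_j,\bar U_{j+1}$ is an average of $j+1$ further new replicates. Since $b_j=b_{j+1}$ when $j<J$ and $\chi_j=0$,
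\begin{align*}
\E_*D_j&=\P_*(M=j)\|b_j\|^2+\P_*(M>j)\big(\|b_j\|^2-\|b_{j+1}\|^2\big)\\
&=\P_*(M\ge j)\|b_j\|^2-\P_*(M\ge j+1)\|b_{j+1}\|^2\,,
\end{align*}
with $b_{J+1}=0$. Hence $\sum_j\E_*D_j=\|b\|^2$: the errors of the pools cancel exactly. Put
\[
\widehat\theta=\sum_{j=0}^J2^{-j}\sum_{r=1}^{2^j}D_{j,r}\,.
\]
The $D_{j,r}$ are copies of $D_j$ which share the paths and the pools, while each has its own $\bfx$, votes and replicates. Given the paths and the pools, they are independent and $\widehat\theta$ has mean $\theta$. It follows that
\begin{equation}\label{eq:sum}
\E(\widehat\theta-\theta)^2\le\sum_{j=0}^J2^{-j}\,\E D_j^2\,.
\end{equation}

We bound $\E_*D_j^2$ for good $\bfx$. Let $\bar e_j=\max\{\|e_i\|:j\le i\le(j+2)\wedge J\}$. By \eqref{eq:var}, the first term of $D_j$ has second moment at most $\P_*(M=j)(\|b_j\|^2+2\sigma_j^2)^2$. For $j\le J-2$ we have $\P_*(M=j)\le p_j(1-p_{j+1})(1-p_{j+2})$, and Lemma~\ref{lem:vote}(3) yields
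\[
(1-p_i)\|b_j\|^2\le2(1-p_i)\|b_i\|^2+2\|e_i-e_j\|^2\le C(\sigma_j^2+\bar e_j^2)\,,\qquad i=j+1,\,j+2\,.
\]
So this second moment is at most $C(p_j\sigma_j^4+\bar e_j^4)$. The same is true for $j\ge J-1$, because then $\|b_j\|\le3$ and $\sigma_j^2\ge1/2$. The second term of $D_j$ has second moment at most
\[
C\,\chi_j\,\P_*(M>j)\Big(\bar e_j^2+\frac{\sigma_j^2}{j+1}\Big)\big(\|b\|^2+\bar e_j^2+\sigma_j^2\big)\,.
\]
As $p_j\le\P_*(M\ge j)$, we arrive at
\begin{equation}\label{eq:D2}
\E_*D_j^2\le C\Big(\sigma_j^4\,\P_*(M\ge j)+\bar e_j^4+\|b\|^2\bar e_j^2+\chi_j\,\frac{\|b\|^2\sigma_j^2}{j+1}\Big)\,.
\end{equation}

Multiply by $2^{-j}$, sum over $j$, and take the expectation over the pools. By \eqref{eq:e} and $\sum_j\chi_j/(j+1)\le2$, the last three terms of \eqref{eq:D2} contribute at most $C\sigma_0^2(\|b\|^2+\sigma_0^2)$. For the first term,
\[
\sum_j2^{-j}\sigma_j^4\,\P_*(M\ge j)=\sigma_0^2\,\E_*\sum_{j\le M}\sigma_j^2\le2\sigma_0^2\,\E_*\sigma_M^2\le2\sigma_0^2\sum_j\sigma_j^2p_j\,.
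\]
Lemma~\ref{lem:vote}(1) gives
\[
p_j\le4^{-j}+\one_{\{\|b\|>\sigma_j/2\}}+\one_{\{\|e_j\|>\sigma_j/2\}}\,.
\]
By \eqref{eq:e}, the expectation of $\sum_j\sigma_j^2p_j$ over the pools is thus at most $C\sigma_0^2+8\|b\|^2$.

The good $\bfx$ therefore contribute at most $C\sigma_0^2(\E\theta+\sigma_0^2)$ to \eqref{eq:sum}. Since always $|D_j|\le C(J+1)^6$, the remaining $\bfx$ contribute at most $C/n^2$, by \eqref{eq:bad}. In view of Lemma~\ref{lem:rep}, the outcome is as follows.

\begin{lemma}\label{lem:mse}
For every $P$ we have $\E[\widehat\theta\mid Z_1,\ldots,Z_n]=\theta$. For $P\in\cP_w$ we have $\E(\widehat\theta-\theta)^2\le C(T/n+n^{-2})$.
\end{lemma}

\subsection{The number of measurements}
The pools cost at most $Cn$. Apart from its votes, a copy of $D_j$ uses at most $C(1+(j+1)\chi_j)$ replicates of levels $j$ and $j+1$. Summed over all copies, their expected cost is at most
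\[
C\sum_j2^j\big(1+(j+1)\chi_j\big)u_jm_j\le Cn\sum_ju_j\le Cn\,\Gamma_1(n)\,.
\]
Here we used that $(j+1)u_j\le2\sum_{(j+1)/2\le i\le j}u_i$ for $j+1=2,4,8,\ldots$, and that these ranges of $i$ are disjoint.

The value of $D_j$ depends only on the votes of levels $i\ge j$. Hence a vote of level $i$ is needed for fewer than $2^{i+1}$ copies. In the fixed design we generate all randomization in advance and measure all $i$ replicates of each such vote. By \eqref{eq:u}, this costs at most $C\sum_i2^i\,i\,u_im_i\le Cn\,\Gamma_2(n)$.

In the sequential design we hold the votes in the order $J,J-1,\ldots,j\vee1$, stop at the first success, and measure a replicate only when it is inspected. Let $L_i$ be $\P_*(M\le i)$ times the $\P_*$-expected length of a vote of level $i$. The decision to inspect a replicate is independent of that replicate. So the votes cost at most
\[
C\,n\int k\,\E\Big[\sum_{i=1}^Ju_iL_i\Big]\,d\nu\,.
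\]
For good $\bfx$, Lemma~\ref{lem:vote}(1),(2) and $\P_*(M=i)=p_i\,\P_*(M\le i)$ show that
\[
L_i\le2+2i\,\P_*(M=i)+i\,\one_{\{\sigma_i<\|b_i\|<40\sigma_i\}}\,.
\]
The last event implies $\|e_i\|>\sigma_i/2$ or $\sigma_i/2<\|b\|<41\sigma_i$. The second alternative holds for at most $13$ values of $i$. For the remaining $\bfx$ we use $L_i\le i$. Now \eqref{eq:e} and \eqref{eq:bad} give, for every $\bfx$,
\[
\E\sum_iu_iL_i\le C\Big(1+\sum_iu_i+\max_i\,i\,u_i\Big)\le C\,\Gamma_1(n)\,,
\]
because $i\,u_i\le u_1+\cdots+u_i$. The sequential cost is therefore at most $Cn\,\Gamma_1(n)$.

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Let $\widehat T_{n,l}$ be $2/\kappa^2$ times the average of $l$ copies of $\widehat\theta$ which are independent given the paths. Apply Lemma~\ref{lem:mse} and the cost bounds just obtained.
\end{proof}

\subsection{Tests and distance correlation}
Theorem~\ref{thm:est} and Lemma~\ref{lem:rep} imply
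\begin{equation}\label{eq:mse}
\E(\widehat T_{n,1}-T)^2\le C\,(T/n+n^{-2})\,,\qquad P\in\cP_w\,.
\end{equation}
Take $n=\lceil C_1/\vep\rceil$ and reject if $\widehat T_{n,1}>\vep/2$. By Chebyshev's inequality, both error probabilities are at most $C(C_1^{-1}+C_1^{-2})$. This is less than $1/4$ if $C_1$ is large. Since $w$ is monotone, $\Gamma_d(n)\le C\,\Gamma_d(1/\vep)$. This proves the upper bounds in Theorem~\ref{thm:main}.

Let $\tau_{XY}=(\widehat T_{n,1}\vee0)^{1/2}$. Then $(\tau_{XY}-\sqrt T)^2$ is bounded both by $|\widehat T_{n,1}-T|$ and by $(\widehat T_{n,1}-T)^2/T$. Using the first bound if $T\le1/n$ and the second otherwise, we get from \eqref{eq:mse} that $\E(\tau_{XY}-\sqrt T)^2\le C/n$. The laws of $(X,X)$ and $(Y,Y)$ also lie in $\cP_w$; let $\tau_X,\tau_Y$ be the corresponding statistics. Markov's inequality now gives confidence bounds for the {\em distance correlation} $R=T(X,Y)/\sqrt{T(X,X)T(Y,Y)}$. Such bounds were asked for at the end of \cite{MMS}.

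\begin{corollary}
Let $\alpha\in(0,1)$ and $\delta=(C/(n\alpha))^{1/2}$. For every $n\ge2$ and every $P\in\cP_w$ with $T(X,X)T(Y,Y)>0$, with probability at least $1-\alpha$,
\[
\frac{(\tau_{XY}-\delta)_+^2}{(\tau_X+\delta)(\tau_Y+\delta)}\le R\le\frac{(\tau_{XY}+\delta)^2}{(\tau_X-\delta)_+(\tau_Y-\delta)_+}\,.
\]
\end{corollary}

\begin{remark}
If $l=l_n\to\infty$, however slowly, then $(\widehat T_{n,l}-T_n)/(\sqrt{T/n}+1/n)\to0$ in $L^2$, uniformly on $\cP_w$. Hence $n\widehat T_{n,l}$ inherits every limit law of $nT_n$ under independence and under local alternatives with $T=O(1/n)$. Likewise, $\sqrt n(\widehat T_{n,l}-T)$ inherits every limit law of $\sqrt n(T_n-T)$.
\end{remark}

\section{Lower bounds for arbitrary designs}\label{sec:3}
Fix an $\vep$-test. We shall compare a law $\P_0$ of the experiment under independence with a law $\P_1$ under a possibly random alternative. Let $B$ be the expected number of measurements under $\P_0$, and $\mathcal L$ the likelihood ratio of the information revealed when the design stops. Then
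\begin{equation}\label{eq:LR}
\P_0(\mbox{accept})-\P_1(\mbox{accept})\le\E_0(1-\mathcal L)_+\,,\qquad(1-\mathcal L)_+\le1\wedge(-\log\mathcal L)_+\,.
\end{equation}
We also use that $\log(1+y)\ge y-y^2$ for $y\ge-1/2$.

\subsection{Constant paths}
Let $X\equiv\eta\zeta$ and $Y\equiv\eta$, where $\eta,\zeta$ are independent random signs, $\E\eta=0$ and $\E\zeta=r$. This law belongs to every $\cP_w$. For $r=0$ the processes are independent. The term $k=1$ of \eqref{eq:T} gives $T\ge\ex^{-1}r^2(\int\sin^2(s)g(s)\,ds)^2$. Thus $T\ge\vep$ for $r^2=C\vep$, and $r\le1/2$ if $\vep_0$ is small.

We have $\log\mathcal L\ge\sum_a(r\zeta_a-r^2)$, where the sum extends over the paths that are measured. By Wald's identity and \eqref{eq:LR}, $1/2\le r\sqrt B+r^2B$. Since one measurement reveals a constant path entirely, we obtain:

\begin{lemma}\label{lem:const}
Every $\vep$-test has cost at least $c/\vep$. It needs at least $c/\vep$ paths even if they are completely observed.
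\end{lemma}

\subsection{Processes with many scales}
Let $d=1$ for sequential and $d=2$ for fixed designs, and write $\Gamma=\Gamma_d(1/\vep)$. By Lemma~\ref{lem:const} we may assume that $\Gamma\ge\Gamma_0$, a large constant. Below, $o(1)$ denotes quantities that tend to zero as $\Gamma_0\to\infty$, uniformly in everything except $g$.

Put $\ell_i=16^i$ and $h_i=2^{-\ell_i}$. Let $i^*$ be the largest $i$ with $h_i\ge\vep$, and define
\[
v_i=\frac{w(h_i)-w(h_{i+1})}{48}\,,\quad0\le i<i^*\,,\qquad v_{i^*}=\frac{w(h_{i^*})}{48}\,.
\]
Then $w(h_i)=48\sum_{i'\ge i}v_{i'}$. We group the terms of $\Gamma$ according to $\ell_i\le j<\ell_{i+1}$ and interchange the summations:
\[
\Gamma-1\le16^d\sum_{i\le i^*}\ell_i^d\,w(h_i)\le C\sum_{i\le i^*}\ell_i^d\,v_i\,.
\]
Let $\cS$ be the set of {\em scales} $i\le i^*$ with $\ell_i^3\ge\Gamma$ and $v_i\ge\ell_i^{-3}$. The other $i$ contribute at most $2\Gamma^{2/3}+2$ to the last sum. For large $\Gamma_0$ it follows that
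\begin{equation}\label{eq:S}
\sum_{i\in\cS}\ell_i^d\,v_i\ge c\,\Gamma\,.
\end{equation}

An {\em $i$-cell} is an interval of the dyadic partition of $[0,1]$ with mesh $h_i$. For an interval $I$ let $\psi_I(x)=1\wedge(4\,{\rm dist}(x,\R\setminus I)/|I|)$. This function vanishes off $I$ and equals $1$ on the middle half of $I$. Take independent signs $\eta$ and $\zeta_I$ with $\E\eta=0$ and $\E\zeta_I=\rho_I$, and put
\begin{equation}\label{eq:XY}
X(x)=\eta\sum_{i\in\cS}\sqrt{v_i}\,G_i(x)\,,\qquad G_i=\sum_{i\text{-cells }I}\zeta_I\psi_I\,,\qquad Y\equiv\eta\,.
\end{equation}
We allow $\rho_I\ne0$ only for the cells of one scale. If all $\rho_I$ vanish, then $X$ and $Y$ are independent. This is our $\P_0$, and we may assume that $B\le\Gamma/\vep$.

The $G_i$ are independent, and at most one of them is not centered. Each $G_i$ is bounded by $1$ and has Lipschitz constant $4/h_i$. For $|x-y|=h$ this gives
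\[
\E(X(x)-X(y))^2\le16\sum_{i:\,h_i\le h}v_i+16\sum_{i:\,h_i>h}v_i\,\frac{h^2}{h_i^2}
\le\frac{w(h)}3\Big(1+\sum_{i:\,h_i>h}\frac h{h_i}\Big)\le w(h)\,,
\]
where we used $w(h_i)/h_i\le w(h)/h$ for $h_i>h$.

Suppose that the biased cells have scale $i$, and let $x$ lie in the middle half of an $i$-cell $I$. Then
\[
\varphi_{X,Y}(x;s,t)-\varphi_X(x;s)\varphi_Y(x;t)=-\rho_I\,\sin(t)\,\sin(s\sqrt{v_i})\prod_{i'\in\cS\setminus\{i\}}\cos\big(s\sqrt{v_{i'}}\,|G_{i'}(x)|\big)\,,
\]
where $|G_{i'}(x)|\le1$ is deterministic. For $|s|\le1$ the product is at least $1/2$, and $|\sin(s\sqrt{v_i})|\ge|s|\sqrt{v_i}/2$. Keeping only the term $k=1$ of \eqref{eq:T}, we reach the following conclusion.

\begin{lemma}\label{lem:family}
The laws \eqref{eq:XY} belong to $\cP_w$. If the biased cells have scale $i$, then $T\ge c_1v_ih_i\sum_I\rho_I^2$, where $c_1>0$ depends only on $g$.
\end{lemma}

\subsection{Charging measurements to scales}
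We help the statistician by letting a measurement of path $a$ at $x$ reveal $\eta_a$ and the signs $\zeta_{a,I}$ of all cells $I$ containing $x$. One measurement then carries information on every scale. We must show that it can nevertheless serve only one of them.

For $i\in\cS$ put $M_i=\lceil\Gamma h_i^{3/4}/\vep\rceil$. As $h_i\ge\vep$, we have $M_i\le2\Gamma h_i^{3/4}/\vep$. A measurement at $x$ is {\em charged} to the smallest $i\in\cS$, if any, for which the $i$-cell of $x$ has already received at least $M_i$ measurements. The charge is determined before the reading is made. If $B^{(i)}$ is the $\P_0$-expected number of measurements charged to $i$, then
\begin{equation}\label{eq:charge}
\sum_{i\in\cS}B^{(i)}\le B\,.
\end{equation}

From now on fix $i\in\cS$ and write $\ell=\ell_i$. An $(i-1)$-cell $K$ is {\em spoiled} if, for some $i'\in\cS$ with $i'<i$, the $i'$-cell containing $K$ receives at least $M_{i'}$ measurements in total. By Markov's inequality, the expected total length of the spoiled cells satisfies
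\begin{equation}\label{eq:spoil}
h_{i-1}\sum_K\P_0(K\mbox{ is spoiled})\le\sum_{i'\in\cS}\frac{h_{i'}B}{M_{i'}}\le\sum_{i'\in\cS}h_{i'}^{1/4}=o(1)\,.
\end{equation}
An $i$-cell is {\em clean} if it lies in an unspoiled $K$. In a clean cell, all measurements after the first $M_i$ are charged to $i$.

\subsection{Likelihood ratios}
For an integer $j\in(\ell/4,\ell/2]$ and an $(i-1)$-cell $K$, we define a random alternative. Independently for each $i$-cell $I\subset K$, let $\rho_I=r_j$ with probability $f_j$ and $\rho_I=0$ otherwise, where
\[
f_j=\frac{2^{-j}}{h_{i-1}}=2^{-j+\ell/16}\,,\qquad r_j^2=\frac{2^{j+1}\vep}{c_1v_i}\,.
\]
All other $\rho_I$ are zero. From $\vep B\le\Gamma\le\ell^3$ and $1/v_i\le\ell^3$ we get
\begin{equation}\label{eq:small}
r_j^2M_i\le C\,\ell^6\,2^{-\ell/4}\,,\qquad f_j^2r_j^2B\le C\,\ell^6\,2^{-\ell/8}\,.
\end{equation}
Since $\ell\ge\Gamma_0^{1/3}$, both $r_j$ and $f_j$ are $o(1)$. The number of biased cells is binomial with mean $2^{-j}/h_i\ge2^{\ell/2}$. With probability $1-o(1)$ it is at least half its mean, and then $T\ge\vep$ by Lemma~\ref{lem:family}. So \eqref{eq:LR} gives
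\begin{equation}\label{eq:half}
\E_0(1-\mathcal L)_+\ge1/2-o(1)\,.
\end{equation}
Here
\[
\mathcal L=\prod_{I\subset K}\big(1+f_j(\Lambda_I-1)\big)\,,\qquad\Lambda_I=\prod_a(1+r_j\zeta_{a,I})\,,
\]
and the last product runs over the revealed signs of the $i$-cell $I$. Let $n_I$ be their number and $S_I(\cdot)$ their running sum during the experiment.

We single out certain $i$-cells as {\em $j$-exceptional} and modify $\Lambda_I$ there. For all other cells we put $\widetilde\Lambda_I=\Lambda_I$. Let $Q=f_j^2\sum_{I\subset K}\E_0(\widetilde\Lambda_I-1)^2$.

{\em Fixed designs.} A cell is $j$-exceptional if $n_Ir_j^2>\ell/32$, and then $\widetilde\Lambda_I=1$. Given the randomization, the $\widetilde\Lambda_I$ are independent with mean $1$. In the other cells their variance is $(1+r_j^2)^{n_I}-1\le n_Ir_j^2\,\ex^{\ell/32}\le n_Ir_j^2\,2^{\ell/16}$. By \eqref{eq:small}, $Q\le2^{\ell/16}f_j^2r_j^2B=o(1)$.

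{\em Sequential designs.} A cell is $j$-exceptional if $\max S_I\ge1/r_j$. Then $\widetilde\Lambda_I$ is the product $\Lambda_I$ stopped when $S_I$ first reaches this height. Before that time the product is at most $\exp(r_jS_I)\le\ex$. The stopped products are martingales bounded by $6$, and each new sign adds at most $\ex^2r_j^2$ to the variance. They are orthogonal, since no two of them move at the same step. By \eqref{eq:small}, $Q\le\ex^2f_j^2r_j^2B=o(1)$.

In both cases the variables $y_I=f_j(\widetilde\Lambda_I-1)$, $I\subset K$, satisfy
\[
\E_0\Big(\sum_Iy_I\Big)^2=\E_0\sum_Iy_I^2=Q=o(1)\,.
\]
In an exceptional cell, $1+f_j(\Lambda_I-1)\ge1-f_j\ge\ex^{-2f_j}\ge\ex^{-7f_j}(1+y_I)$. Consequently,
\[
-\log\mathcal L\le\Big|\sum_Iy_I\Big|+\sum_Iy_I^2+7f_j\,\#\{\mbox{$j$-exceptional cells in $K$}\}\,.
\]
We use this bound in \eqref{eq:half} when $K$ is unspoiled, and $(1-\mathcal L)_+\le1$ when $K$ is spoiled. Then we average over $K$ and recall \eqref{eq:spoil} and $f_jh_{i-1}=2^{-j}$. If $N_j$ is the number of clean $j$-exceptional cells, the result is $7\cdot2^{-j}\,\E_0N_j\ge1/2-o(1)$. Hence, for large $\Gamma_0$,
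\begin{equation}\label{eq:N}
2^{-j}\,\E_0N_j\ge1/20\,,\qquad\ell/4<j\le\ell/2\,.
\end{equation}

\subsection{The cost of one scale}
Consider a fixed design. Since $r_j^{-2}=c_1v_i2^{-j-1}/\vep$, summing \eqref{eq:N} over the $\ell/4$ values of $j$ gives
\[
\E_0\sum_{I\ {\rm clean}}\ \sum_jr_j^{-2}\,\one_{\{r_j^{-2}<32n_I/\ell\}}\ge c\,\ell\,v_i/\vep\,.
\]
The inner sum is geometric, so it is at most $64n_I/\ell$. If it is not zero, then $n_I\ge2M_i$ by \eqref{eq:small}. In that case at least $n_I/2$ measurements in $I$ are charged to $i$. The left-hand side is therefore at most $128B^{(i)}/\ell$, and $B^{(i)}\ge c\,\ell^2v_i/\vep$.

Now consider a sequential design. Let $S_I'$ be the part of $S_I$ coming from the first $M_i$ measurements in $I$, and $S_I''$ the part coming from the measurements charged to $i$. Both are $\P_0$-martingales, because both selections are predictable. In a clean cell $S_I=S_I'+S_I''$. The martingale $S_I'$ makes at most $M_i$ steps. The exponential maximal inequality and \eqref{eq:small} give
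\[
\sum_I\P_0\Big(\max S_I'\ge\frac1{2r_j}\Big)\le2^\ell\exp\Big(-\frac1{8r_j^2M_i}\Big)=o(1)\,,
\]
where the sum is over all $i$-cells. So \eqref{eq:N} implies $2^{-j}\sum_I\P_0(\max S_I''\ge1/(2r_j))\ge1/40$. We sum over $j$ as before and apply Doob's inequality:
\[
c\,\ell\,v_i/\vep\le\sum_I\E_0\sum_jr_j^{-2}\,\one_{\{1/r_j\le2\max S_I''\}}\le8\sum_I\E_0(\max S_I'')^2\le32\,B^{(i)}\,.
\]
The two cases combine into one statement.

\begin{proposition}\label{prop:scale}
If $\Gamma\ge\Gamma_0$ and $B\le\Gamma/\vep$, then $B^{(i)}\ge c\,\ell_i^d\,v_i/\vep$ for every $i\in\cS$.
\end{proposition}

The law $\P_0$ is the same for all scales. Hence Proposition~\ref{prop:scale}, \eqref{eq:charge} and \eqref{eq:S} give $B\ge c\,\Gamma/\vep$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{A comparison with other designs and distances}\label{sec:4}
Two designs are customary: all paths are measured at the same times, or each path has its own independent times. We show that neither attains the cost in Theorem~\ref{thm:main} in general. We also consider the distance covariance of \cite{DMMST},
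\begin{multline*}
T_\beta=\E\big[\|X_1-X_2\|_2^\beta\|Y_1-Y_2\|_2^\beta\big]+\E\|X_1-X_2\|_2^\beta\;\E\|Y_1-Y_2\|_2^\beta\\
-2\,\E\big[\|X_1-X_2\|_2^\beta\|Y_1-Y_3\|_2^\beta\big]\,,
\end{multline*}
where $\beta\in(0,2)$ and $\|\cdot\|_2$ is the norm of $L^2[0,1]$.

Partition $[0,1]$ into intervals $I$ of length $h$, where $1/h$ is an integer. Let $v=w(h)/16$ and $Y\equiv\eta$. The calculations leading to Lemma~\ref{lem:family} apply to this single scale. They show that the following laws lie in $\cP_w$, and they give the stated bounds on $T$.

First take $X=\eta\sqrt v\,\psi_I$ for one interval $I$. Then
\[
T\ge c_1vh\,,\qquad T_\beta=4^{\beta-1}\|\sqrt v\,\psi_I\|_2^\beta\ge4^{\beta-1}(vh/2)^{\beta/2}\,.
\]
The readings agree with those for $X\equiv0$ until a time in $I$ is used. Suppose that a design uses $p$ distinct times on average when $X\equiv0$. Then some $I$ is hit with probability at most $ph$, and a test can succeed only if $ph\ge1/2$.

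Next take $X=\eta\sqrt v\sum_I\zeta_I\psi_I$. Under the null hypothesis, let the $\zeta_I$ be fair signs drawn anew for each path. Under the alternative, let them be drawn once and shared by all paths; then $T\ge c_1v$ for each outcome. The readings have the same law in both cases unless some $I$ receives two measurements. For $n$ independent Poisson processes of rate $\lambda$, this has probability at most $(n\lambda)^2h/2$. We record the conclusions.

\begin{proposition}
Let $1/h$ be an integer.
\begin{enumerate}
\item If $\vep\le c\,h\,w(h)$, every $\vep$-test uses on average at least $1/(2h)$ distinct times under some law in $\cP_w$.
\item If $\vep\le c\,w(h)$, an $\vep$-test which measures $n$ paths at independent Poisson processes of rate $\lambda$ needs $n\lambda\ge h^{-1/2}$.
\item If $T$ is replaced by $T_\beta$ and $\vep\le c\,(h\,w(h))^{\beta/2}$, every $\vep$-test has cost at least $1/(2h)$.
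\end{enumerate}
\end{proposition}

\begin{example}
Let $w(h)=h^\gamma$ with $0<\gamma\le1$, and $\vep\asymp1/n$. Our design needs $O(1)$ measurements per path. With common times, at least the order $n^{1/(1+\gamma)}$ per path is required, which is $\sqrt n$ for Brownian regularity. With independent times, the order $n^{1/(2\gamma)-1}$ is required, which is unbounded for $\gamma<1/2$. For $T_\beta$ with $\beta=1$, every design needs at least the order $n^{(1-\gamma)/(1+\gamma)}$ per path.

For $w\equiv1$ our fixed design needs $O(\log^2n)$ measurements per path. Common times need at least the order $n$, as does every design for $T_\beta$ with $\beta=1$. Independent Poisson times fail at every finite rate $\lambda$.
\end{example}

Our results determine orders of magnitude. The constants in Section~\ref{sec:2} are not tuned for practical use, and we assume that the times can be chosen and that a bound $w$ is known. It remains open whether a sequential design can attain the cost $n\,\Gamma_1(n)$ without knowing $w$.

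\begin{thebibliography}{99}
\bibitem{CY} T.T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. {\em Ann. Statist.} 39 (2011), 2330--2355.
\bibitem{CK} I. Choi and I. Kim. Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976.
\bibitem{DMMST} H. Dehling, M. Matsui, T. Mikosch, G. Samorodnitsky and L. Tafakori. Distance covariance for discretized stochastic processes. {\em Bernoulli} 26 (2020), 2758--2789.
\bibitem{Gi} M.B. Giles. Multilevel Monte Carlo path simulation. {\em Oper. Res.} 56 (2008), 607--617.
\bibitem{GH} M.B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. {\em SIAM/ASA J. Uncertain. Quantif.} 7 (2019), 497--525.
\bibitem{Go} O. Goldreich. {\em Introduction to Property Testing}. Cambridge University Press, 2017.
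\bibitem{He} S. Heinrich. Multilevel Monte Carlo methods. In {\em Large-Scale Scientific Computing}, Lecture Notes in Comput. Sci. 2179, Springer, 2001, 58--67.
\bibitem{IS} Yu.I. Ingster and I.A. Suslina. {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{JHR} K. Jamieson, D. Haas and B. Recht. The power of adaptivity in identifying statistical alternatives. {\em Adv. Neural Inf. Process. Syst.} 29 (2016).
\bibitem{LV} J.C.H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228.
\bibitem{Ly} R. Lyons. Distance covariance in metric spaces. {\em Ann. Probab.} 41 (2013), 3284--3305.
\bibitem{MMRT} M. Matsui, T. Mikosch, R. Roozegar and L. Tafakori. Distance covariance for random fields. {\em Stochastic Process. Appl.} 150 (2022), 280--322.
\bibitem{MMS} M. Matsui, T. Mikosch and G. Samorodnitsky. Distance covariance for stochastic processes. {\em Probab. Math. Statist.} 37 (2017), 355--372.
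\bibitem{PS} V. Patilea and M. Saidi. Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.
\bibitem{SRB} G.J. Sz\'ekely, M.L. Rizzo and N.K. Bakirov. Measuring and testing dependence by correlation of distances. {\em Ann. Statist.} 35 (2007), 2769--2794.
\bibitem{Cu} Where curvature matters in adaptive estimation of nested expectations. Preprint, arXiv:2612.50848.
\bibitem{ZW} C. Zhu and J.-L. Wang. Testing homogeneity: the trouble with sparse functional data. arXiv:2207.00941.
\end{thebibliography}
\end{document}
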